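\documentclass{article}
\usepackage{microtype}
\usepackage[margin=70pt]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cI}{\mathcal{I}}

\title{A Short Proof of Singh's Theorem on Market Making and Price Impact}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Price impact can be derived from competition among market makers. Singh models this competition as a continuous time auction in demand schedules, and shows by dynamic programming that with at least three market makers there is exactly one linear symmetric Nash equilibrium. This paper gives a short proof of that theorem, correcting one misprinted factor in its statement. The proof rests on an exact formula for the gain from a unilateral deviation, obtained by a single integration by parts. Uniqueness follows from deterministic deviations, and existence from the sign of a quadratic form in two variables. No value function, HJB equation or verification theorem is needed.
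\end{abstract}

\section{Introduction}
A trader who sells receives a lower price the more she has already sold and the faster she is selling. The Almgren-Chriss model \cite{AC01} postulates that both effects are linear. Singh \cite{Sin21} obtains a price of this form as the outcome of a game in which $N \geq 3$ market makers submit demand schedules to absorb an exogenous order flow. The main result of that paper, Theorem 3.5, states that the game has a unique linear symmetric Nash equilibrium and computes it.

The proof in \cite{Sin21} first identifies the best response problem with a stochastic control problem in four state variables. This involves showing that a market maker has enough information to implement every trading rate allowed in that problem. Uniqueness then uses smoothness of the value function, the HJB equation, and a separate lemma on optimal Markov controls. Existence uses a solution of an auxiliary partial differential equation and a verification theorem.

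This paper replaces all of those steps by one identity. Suppose a market maker deviates from a linear symmetric profile, changing her trading rate by $y$ and her inventory by $Y$. If both changes are square integrable, her gain is exactly
\begin{equation*}
\E\int_0^\infty e^{-\rho t}\big(R_tY_t - Q(y_t,Y_t)\big)\,dt.
\end{equation*}
Here $Q$ is a quadratic form with constant coefficients, and $R$ is an explicit affine function of the state before the deviation.

The identity gives both halves of the theorem. Firstly, if $R$ is not the zero function, then from some initial condition a small deterministic deviation is profitable. Such a deviation is known in advance, so it raises no question of who can observe what. Secondly, setting the five coefficients of $R$ to zero leaves one quadratic equation, with one admissible root. At that root $Q$ is positive definite. This forces every admissible deviation to be square integrable, and it shows that none is profitable.

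Section 2 states the model and the theorem. Section 3 contains the whole proof, which uses nothing beyond It\^o's product rule and the fundamental lemma of the calculus of variations.

\subsection{Related Literature}
The paper draws on two strands of literature. The first concerns auctions in demand schedules, which go back to \cite{Wil79} and \cite{Kyl89}. The device of optimizing against a residual supply curve comes from this literature. Continuous time models in which schedules specify trading rates include \cite{KOW18} and \cite{SS16}. The model and the theorem studied here are due to Singh \cite{Sin21}; see also the thesis \cite{Sin20}. So are the admissibility criterion in Lemma \ref{lem:adm} and the idea of recovering aggregate inventory from prices, both of which we prove again.

The second strand treats trading with quadratic costs by the calculus of variations. Bank, Soner and Vo\ss\ \cite{BSV17} solve a tracking problem by computing a G\^ateaux derivative. Bouchard, Fukasawa, Herdegen and Muhle-Karbe \cite{BFHM18} extend the method to competitive equilibria and infinite horizons, where they remove a boundary term along a sequence of times, as we do below. These are the closest precedents for our method. In both papers trading costs are exogenous and the first order condition is a forward-backward SDE to be solved. Here the profile under test is already explicit, so the first order condition only has to be read off. Our contribution is to carry this out for Singh's game, with its endogenous price impact, information constraints and class of admissible deviations. We know of no earlier proof of the theorem that avoids dynamic programming.

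\section{The Dynamic Model}
This section recalls the game of \cite[Section 3]{Sin21} in its original notation.

\subsection{The Model}
The parameters are an integer $N \geq 3$, constants $\rho,\gamma,\sigma_D,\phi,\psi,\sigma_{\tilde S} > 0$, and $\mu \in \R$. We abbreviate
\begin{equation*}
\eta := \gamma\sigma_D^2, \qquad \Pi := (\rho+\phi)(\rho+\psi).
\end{equation*}
Let $B^D$ and $B^{\tilde S}$ be independent Brownian motions on a filtered probability space satisfying the usual conditions. The asset's valuation $D$, the liquidity traders' position $-S$, their target $-\tilde S$ and their selling rate $\cN$ are exogenous:
\begin{equation*}
dD_t = \mu\,dt + \sigma_D\,dB^D_t, \qquad d\tilde S_t = -\psi\tilde S_t\,dt + \sigma_{\tilde S}\,dB^{\tilde S}_t, \qquad dS_t = \cN_t\,dt, \qquad \cN_t = -\phi(S_t-\tilde S_t).
\end{equation*}
Eliminating $\tilde S$ gives
\begin{equation}\label{eq:flow}
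d\cN_t = -\big(\phi\psi S_t + (\phi+\psi)\cN_t\big)\,dt + \phi\sigma_{\tilde S}\,dB^{\tilde S}_t.
\end{equation}

Market maker $n \in \{1,\dots,N\}$ submits a progressively measurable demand schedule $(\alpha^n_t,\beta^n_t)$. The price $p$, the trading rates $q^n$ and the inventories $X^n$ are determined by
\begin{equation}\label{eq:clear}
p_t = \alpha^n_t - \beta^n_tq^n_t \quad \forall n, \qquad \sum_{n} q^n_t = \cN_t, \qquad dX^n_t = q^n_t\,dt.
\end{equation}
An initial condition is any deterministic value of $(X^1_0,\dots,X^N_0,\tilde S_0,D_0) \in \R^{N+2}$. We set $S_0 = \sum_n X^n_0$, so that $\sum_n X^n_t = S_t$ at all times. The payoff of market maker $n$ is $\cI[f^n]$, where
\begin{equation}\label{eq:payoff}
f^n := -q^n(p-D) + \mu X^n - \frac{\eta}{2}(X^n)^2, \qquad \cI[U] := \E\int_0^\infty e^{-\rho t}U_t\,dt.
\end{equation}
For $j = 1,2$ we write $L^j$ for the space of progressively measurable processes $U$ with $\cI[|U|^j] < \infty$.

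\subsection{Equilibrium Concept}
\begin{defn}\label{def:adm}
A profile of schedules is \textbf{admissible} from a given initial condition if, for every $n$:
\begin{enumerate}
\item $\beta^n_t > 0$ for all $t$, almost surely;
\item $\int_0^T|q^n_t|\,dt < \infty$ for all $T$, almost surely;
\item $f^n \in L^1$;
\item $\alpha^n_t$ and $\beta^n_t$ are measurable with respect to $\sigma\big(\{D_s\}_{s\leq t},\{p_s\}_{s<t},\{X^n_s\}_{s\leq t},S_0\big)$ for all $t$.
\end{enumerate}
A change of schedule by one market maker is an \textbf{admissible deviation} if the resulting profile is admissible.
\end{defn}

\begin{defn}
The \textbf{linear symmetric profile} with coefficients $a,\lambda,b,c,\xi \in \R$ is
\begin{equation}\label{eq:linear}
\alpha^n_t = aX^n_t + bD_t + cS_t + \xi, \qquad \beta^n_t = \lambda \qquad \forall n.
\end{equation}
It is a \textbf{linear symmetric Nash equilibrium} if, from every initial condition, it is admissible and no admissible deviation increases the payoff of the deviator.
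\end{defn}

As in \cite[Proposition 4.2]{Sin21}, \eqref{eq:linear} is a feedback rule. When one market maker deviates, her rivals continue to apply it to the inventories they actually hold.

\subsection{Equilibrium Characterization}
\begin{thm}[Singh]\label{thm:main}
Let $N \geq 3$, $\rho,\gamma,\sigma_D,\phi,\psi,\sigma_{\tilde S} > 0$ and $\mu \in \R$, and put
\begin{equation*}
\delta := \sqrt{\rho^2 + 2(N-2)\Pi}, \qquad \kappa := \frac{(N-2)\Pi}{\rho+\delta} = \frac{\delta-\rho}{2}, \qquad \theta := \frac{(\rho+\psi+\phi)\delta - \psi\phi}{\Pi\delta}.
\end{equation*}
The game has exactly one linear symmetric Nash equilibrium. Its price and trading rates are
\begin{align*}
p_t &= D_t + \frac{\mu}{\rho} - \theta\frac{\gamma\sigma_D^2}{N}S_t - \frac{\gamma}{N}\frac{N-1}{N-2}\frac{\rho\sigma_D^2}{(\rho+\psi)(\rho+\phi)}\Big(\frac1\delta + \frac1\rho\Big)\cN_t, \\
q^n_t &= -\kappa\Big(X^n_t - \frac{S_t}{N}\Big) + \frac{\cN_t}{N}.
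\end{align*}
\end{thm}

This is Theorem 3.5 of \cite{Sin21} with one correction. There $\kappa$ is printed as $\rho(N-2)(\rho+\psi)/(\rho+\delta)$, and the leading factor $\rho$ should be $\rho+\phi$. This is a misprint: equations (43), (52) and (53) of \cite{Sin21} give the value stated above.

\section{Proof of Theorem \ref{thm:main}}
A profile with $\lambda \leq 0$ violates the first admissibility condition, so we take $\lambda > 0$ throughout. We replace $(a,\lambda,c)$ by the equivalent coordinates
\begin{equation*}
k := -\frac{a}{\lambda}, \qquad \ell := \frac{\lambda}{N-1} > 0, \qquad g := -(a+Nc),
\end{equation*}
and we put $Z^n := X^n - S/N$. Averaging the $N$ price equations in \eqref{eq:clear}, and then subtracting the average from the $n$th equation, shows that under \eqref{eq:linear}
\begin{equation}\label{eq:path}
p = bD + \xi - \frac{gS + \lambda\cN}{N}, \qquad q^n = -kZ^n + \frac{\cN}{N}, \qquad Z^n_t = e^{-kt}Z^n_0.
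\end{equation}
The last formula holds because $dZ^n_t = (q^n_t - \cN_t/N)\,dt = -kZ^n_t\,dt$. The second moments of $D$, $S$ and $\cN$ grow at most quadratically in $t$, so these processes and $p$ lie in $L^2$.

We will use the following observation twice. If $Q$ is a positive definite quadratic form, then $|u\cdot w| \leq \frac12Q(w) + C|u|^2$ for some constant $C$. Hence, for progressively measurable vector processes $U$ and $W$ with $U \in L^2$,
\begin{equation}\label{eq:coercive}
U\cdot W - Q(W) \in L^1 \iff W \in L^2.
\end{equation}

\begin{lem}\label{lem:adm}
A linear symmetric profile with $\lambda > 0$ is admissible from every initial condition if and only if $\rho + 2k > 0$. In that case $X^n, q^n \in L^2$ for all $n$.
\end{lem}
\begin{proof}
The rates in \eqref{eq:path} are continuous, which gives condition 2. Since $\cN = dS/dt$, the price formula in \eqref{eq:path} is a linear ODE for $S$ with forcing term a multiple of $bD + \xi - p$. Its solution $S_t$ is a measurable function of $S_0$ and the paths of $D$ and $p$ on $[0,t)$, which gives condition 4.

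Substituting \eqref{eq:path} into \eqref{eq:payoff} gives $f^n = V + UZ^n - \frac{\eta}{2}(Z^n)^2$, where $U$ and $V$ are polynomials in $(D,S,\cN)$ of degree at most one and two. Thus $U \in L^2$ and $V \in L^1$, and by \eqref{eq:coercive} condition 3 is equivalent to $Z^n \in L^2$. This holds for every $Z^n_0$ exactly when $\rho + 2k > 0$. The last claim follows from \eqref{eq:path}.
\end{proof}

Now fix a profile with $\rho + 2k > 0$, an initial condition and a market maker $n$, and drop the superscript $n$. The letters $p,q,X,Z$ always denote the processes \eqref{eq:path}, before any deviation. Define
\begin{align}
M &:= p - D + \ell q = (b-1)D + \xi - \ell kZ - \frac{gS + (N-2)\ell\cN}{N}, \label{eq:M}\\
G &:= \mu - \eta X - \ell kq = \mu + (\ell k^2 - \eta)Z - \frac{\eta S + \ell k\cN}{N}. \notag
\end{align}
By \eqref{eq:flow} and \eqref{eq:M} we have $dM_t = m_t\,dt + dK_t$, where $K$ is a fixed linear combination of the two Brownian motions and
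\begin{equation*}
m = (b-1)\mu + \ell k^2Z + \frac{(N-2)\ell\big(\phi\psi S + (\phi+\psi)\cN\big) - g\cN}{N}.
\end{equation*}
The processes $M$, $G$ and $m$ lie in $L^2$. So does $R := G + m - \rho M$, which equals
\begin{equation}\label{eq:R}
\begin{split}
R = {}& (b\mu - \rho\xi) + \rho(1-b)D + \big(\ell k(\rho+2k) - \eta\big)Z \\
&+ \big(\rho g + (N-2)\ell\phi\psi - \eta\big)\frac{S}{N} + \big((N-2)\ell(\rho+\phi+\psi) - \ell k - g\big)\frac{\cN}{N}.
\end{split}
\end{equation}

\begin{prop}\label{prop:gain}
Suppose an admissible deviation changes the market maker's trading rate to $q+y$, and so her inventory to $X+Y$ with $Y_t = \int_0^ty_s\,ds$. Then $f$ changes by
\begin{equation}\label{eq:df}
\Delta f = GY - My - Q(y,Y), \qquad \text{where } Q(y,Y) := \ell y^2 + \ell kyY + \frac{\eta}{2}Y^2.
\end{equation}
If moreover $y,Y \in L^2$, then her gain is
\begin{equation}\label{eq:gain}
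\cI[\Delta f] = \cI[RY] - \cI[Q(y,Y)].
\end{equation}
\end{prop}
\begin{proof}
Her rivals together hold $S-X$ and trade at rate $\cN-q$. Averaging their $N-1$ price equations gives
\begin{equation*}
p = bD + cS + \xi - \ell\big(k(S-X) + \cN - q\big).
\end{equation*}
The same relation holds after the deviation, so the price changes by $\ell(y+kY)$. Therefore
\begin{equation*}
\Delta f = -y(p-D) - \ell(q+y)(y+kY) + \mu Y - \eta XY - \frac{\eta}{2}Y^2,
\end{equation*}
which is \eqref{eq:df}.

Now let $y,Y \in L^2$. Since $Y$ is absolutely continuous and $Y_0 = 0$, the product rule gives
\begin{equation*}
\E\big[e^{-\rho T}M_TY_T\big] = \E\int_0^Te^{-\rho t}\big(M_ty_t + (m_t - \rho M_t)Y_t\big)\,dt,
\end{equation*}
where the term $\int_0^Te^{-\rho t}Y_t\,dK_t$ has mean zero because $Y \in L^2$. The left side is integrable over $T \in [0,\infty)$ because $MY \in L^1$. It therefore tends to zero along some sequence $T_j \to \infty$. By dominated convergence $-\cI[My] = \cI[(m-\rho M)Y]$, and \eqref{eq:gain} follows from \eqref{eq:df}.
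\end{proof}

We now show that a profile with $\rho + 2k > 0$ is an equilibrium if and only if the five coefficients in \eqref{eq:R} vanish, and that exactly one such profile exists. By Lemma \ref{lem:adm} this gives existence and uniqueness.

\paragraph{The coefficients vanish in equilibrium.}
Let $Y$ be a smooth deterministic function with compact support in $(0,\infty)$, and let $y = Y'$. Let the market maker add $N\ell(y+kY)$ to her intercept in \eqref{eq:linear}. We claim that her inventory changes by $Y$, each rival's by $-Y/(N-1)$, and the price by $\ell(y+kY)$. Indeed, $aY - \lambda y = -(N-1)\ell(y+kY)$, so these changes shift both sides of every price equation in \eqref{eq:clear} by $\ell(y+kY)$, and they leave the sum of the rates unchanged. There is no other solution, since eliminating $p$ from \eqref{eq:clear} leaves a linear ODE for the inventories.

All these changes are bounded and deterministic. Hence prices, rates and inventories remain in $L^2$, every $f^n$ remains in $L^1$, and the price history carries the same information as before. The deviation is thus admissible.

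In equilibrium, \eqref{eq:gain} applied to $\epsilon Y$ gives $\epsilon\,\cI[RY] \leq \epsilon^2\,\cI[Q(y,Y)]$ for all $\epsilon \in \R$. So
\begin{equation*}
\int_0^\infty e^{-\rho t}\,\E[R_t]\,Y_t\,dt = 0
\end{equation*}
for every such $Y$. The function $t \mapsto \E[R_t]$ is continuous, so it is identically zero, and in particular $R_0 = 0$. As the initial condition varies, $(D_0,Z_0,S_0,\cN_0)$ takes every value in $\R^4$. Hence all five coefficients in \eqref{eq:R} are zero.

\paragraph{The coefficients vanish for exactly one profile.}
The first two vanish if and only if $b = 1$ and $\xi = \mu/\rho$. The other three give the system
\begin{equation}\label{eq:system}
\ell k(\rho+2k) = \eta, \qquad \rho g + (N-2)\ell\phi\psi = \eta, \qquad g = (N-2)\ell(\rho+\phi+\psi) - \ell k.
\end{equation}
Substitute the first and third equations into the second, divide by $\ell$, and use $\Pi = \rho(\rho+\phi+\psi) + \phi\psi$. The second equation becomes
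\begin{equation}\label{eq:quad}
2k(\rho+k) = (N-2)\Pi, \qquad \text{that is,} \qquad (\rho+2k)^2 = \delta^2.
\end{equation}
The only root with $\rho + 2k > 0$ is $k = \kappa$, which is positive because $N \geq 3$. The first and third equations then give
\begin{equation*}
\ell = \frac{\eta}{\kappa\delta} = \frac{\eta(\rho+\delta)}{(N-2)\Pi\delta} > 0, \qquad g = \eta\,\frac{(\rho+\delta)(\rho+\phi+\psi) - \Pi}{\Pi\delta} = \theta\eta.
\end{equation*}
With these values and $\lambda = (N-1)\ell$, the formulas \eqref{eq:path} are those of the theorem.

\paragraph{This profile is an equilibrium.}
It is admissible by Lemma \ref{lem:adm}, and it has $R = 0$. The form
\begin{equation*}
Q(y,Y) = \ell\Big(y^2 + \kappa yY + \frac{\kappa\delta}{2}Y^2\Big)
\end{equation*}
is positive definite because $0 < \kappa < \delta$. For any admissible deviation we have $\Delta f \in L^1$, by condition 3. So \eqref{eq:df} and \eqref{eq:coercive} imply that $y,Y \in L^2$. Now \eqref{eq:gain} applies, and the deviator's gain is $-\cI[Q(y,Y)] \leq 0$. \qed

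\subsection{Discussion}
The terms in the proof have direct interpretations. The process $M$ is the marginal cost of buying faster, net of the valuation $D$. The process $G$ is the marginal benefit of holding one more share. It contains the term $-\ell kq$ because a share held by one market maker is missing from her rivals' books, which raises the price of her current purchases by $\ell k$. The condition $R = 0$ reads $\rho M = G + m$: interest on the cost of a marginal share must equal its flow benefit plus the expected growth of that cost.

The proof also yields two small additions to the theorem. Firstly, the loss from an admissible deviation is exactly $\cI[Q(y,Y)]$, so it is strictly positive unless the trading rate is unchanged almost everywhere. The last step never uses the deviator's information constraint, so the same is true if she observes the whole filtration. Secondly, the argument up to \eqref{eq:quad} is valid for $N = 2$. In that case it forces $k = 0$, contradicting the first equation of \eqref{eq:system}, so two market makers have no linear symmetric Nash equilibrium.

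\section{Conclusion}
In Singh's model the gain from deviating against a linear symmetric profile can be computed exactly. Its linear part selects a single profile, and its quadratic part shows that this profile is an equilibrium. Like the original theorem, the argument does not address equilibria outside the linear symmetric class.

\end{document}
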